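# The Memory Cost of Exact Gradients for Neural ODEs

Claude

*Autonomous unpublished manuscript*

## Abstract

The reversible solvers used to train Neural ODEs evolve two copies of the state. We ask how much of the second copy is needed. Suppose that the forward pass in dimension $d$ hands the backward pass its output and $k$ further real numbers, where $1\le k\le d$. For vector fields of smoothness $p$ and small $\varepsilon\le k/d$, we prove that computing an exact discrete gradient within $\varepsilon$ of the true gradient takes $\Theta\big((d/k)\,\varepsilon^{-1/p}\big)$ calls to the vector field. The lower bound covers deterministic methods that may be nonlinear, adaptive or irreversible. It is attained by a new family of algebraically reversible solvers, whose order is arbitrary and whose linear stability threshold does not depend on $k$.

## 1. Introduction

### 1.1 Neural ODEs

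A Neural ODE (Chen et al., 2018) maps $y_0\in\mathbb R^d$ to $y(1)$, where

$$\frac{dy}{dt}=f(t,y),\qquad y(0)=y_0, \tag{1}$$

and $f$ is a neural network. For images and discretized PDEs the dimension $d$ is large, so both stored states and calls to $f$ are expensive.

### 1.2 Training

A gradient is *exact* if it is the derivative of the numerical solution that was actually computed. The continuous adjoint method needs only the terminal state, but it is not exact. Checkpointing is exact, and optimal schedules are known for a fixed solver whose checkpoints are whole states (Griewank, 1992; Grimm et al., 1996). That theory does not say what can be achieved by redesigning the solver.

### 1.3 Algebraically reversible solvers

One such redesign makes each step invertible in closed form. McCallum & Foster (2024) do this for any base solver $x\mapsto x+\Psi_h(t,x)$ by coupling two approximations $y_n$ and $z_n$. In terms of $e_n=y_n-z_n$, their step is

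$$u=\lambda e_n+\Psi_h(t_n,z_n),\quad v=-\Psi_{-h}(t_{n+1},z_n+u),\quad (z_{n+1},e_{n+1})=(z_n+v,\;u-v). \tag{2}$$

The auxiliary variable $e_n$ is close to zero, yet it occupies $d$ coordinates. The state is also doubled in the asynchronous leapfrog method (Zhuang et al., 2021), reversible Heun (Kidger et al., 2021), higher-order compositions (Maslovskaya et al., 2024) and Rex (Blasingame & Liu, 2025).

The closest impossibility results that we know concern particular families. Symmetric Runge–Kutta methods are implicit, and so are symmetric parasitism-free general linear methods (Butcher et al., 2016). These facts motivate the approximately reversible schemes of Shmelev et al. (2025). They leave open what is possible with other formulas, or with a fraction of a second copy.

### 1.4 Contributions

We determine the trade-off between accuracy, calls to $f$ and the number $k$ of auxiliary coordinates.

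1. Exact gradients need $\Omega\big(\frac d{k+1}\varepsilon^{-1/p}\big)$ calls, whether or not the method is reversible (Theorem 2.2).
2. For a reversible step with $s$ evaluations, the least possible $k$ lies between $\lfloor d/s\rfloor$ and $\lceil d/s\rceil$ (Theorem 2.3).
3. For every $1\le k\le d$, a reversible solver attains the first bound (Theorem 3.1 and Corollary 3.2). Its linear stability threshold is independent of $k$ (Theorem 3.3).

Thus doubling the state is, up to a constant, the least memory at which exact gradients cost no more than an ordinary solve.

## 2. Lower Bounds

### 2.1 Gradient methods

We use Euclidean norms and their induced operator norms. For an integer $p\ge1$ and a smooth $f:\mathbb R\times\mathbb R^d\to\mathbb R^d$, let

$$\|f\|_p=\max_{a\le p,\;a+b\le p+1}\ \sup_{t,y}\|\partial_t^a\partial_y^bf(t,y)\|,\qquad \mathcal F_p=\{f:\|f\|_p\le1\}.$$

Adjoints such as $\bar z$ are row vectors.

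**Definition 2.1.** A *method with memory $k$* consists of two deterministic passes. Each makes finitely many adaptively chosen queries, with arbitrary computation between them.

- The *forward pass* receives $y_0$ and queries values of $f$. It returns an output $z_N\in\mathbb R^d$, a vector $e_N\in\mathbb R^k$ and a finite string $\sigma$ of any length.
- The *backward pass* receives $(z_N,e_N,\sigma)$ and an adjoint $\bar z$. It queries values, Jacobian-vector products and vector-Jacobian products of $f$. It returns $\bar y_0$.

A run $(f,y_0,\bar z)$ is *regular* if each pass is locally a $C^1$ program. That is, as functions of the real input of the pass and the answers received, the number of queries and $\sigma$ are locally constant, and the queries and real outputs are locally $C^1$. We require at least one regular run with $\|f\|_p<1/2$.

The method is *exact* and *$\varepsilon$-accurate* if, on every regular run with $f\in\mathcal F_p$,

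$$\bar y_0=\bar z\,\frac{\partial z_N}{\partial y_0},\qquad \left\|\frac{\partial z_N}{\partial y_0}-\frac{\partial y(1)}{\partial y_0}\right\|\le\varepsilon.$$

A program built from smooth operations and comparisons is regular whenever no comparison is tied. Branching and step rejection are therefore allowed. Regularity rules out devices such as interleaving the digits of several real numbers.

### 2.2 Total cost

**Theorem 2.2.** *There are constants $c_p,\varepsilon_p>0$, depending only on $p$, with the following property. Let $d\ge1$, $k\ge0$ and $0<\varepsilon\le\varepsilon_p$. Every exact, $\varepsilon$-accurate method with memory $k$ has a run with $f\in\mathcal F_p$ in which the two passes together make at least*

$$c_p\max\left\{1,\frac d{k+1}\right\}\varepsilon^{-1/p}$$

*queries.*

*Proof.* See Appendix A. ∎

With an order $p$ solver, the continuous adjoint method approximates the true gradient to within $\varepsilon$ using $k=0$ and $O(\varepsilon^{-1/p})$ queries. At this memory, exactness therefore costs a factor of order at least $d$.

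The bound also concerns parameter gradients. For a translation-equivariant solver, $\partial z_N/\partial y_0-I$ is the derivative of $z_N$ with respect to a bias added to the input of $f$.

The proof compares volumes. We perturb $f$ in directions orthogonal to $O(k+1)$ vectors per query. The main step shows that exactness then forces $\det(\partial z_N/\partial y_0)$ to stay fixed, although the Jacobian itself may change. By Liouville's formula, the determinant of the true flow does change.

Several ingredients are classical. Bump functions give the $\varepsilon^{-1/p}$ bound for initial value problems (see Kacewicz, 1987), and hiding a perturbation in an orthogonal complement follows Nemirovski & Yudin (1983). The fact that a nowhere vanishing polynomial Jacobian determinant is constant is familiar from Keller (1939).

### 2.3 Cost per step

For a single reversible step, the constant can be determined.

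**Theorem 2.3.** *Let $F_h:(z,e)\mapsto(z^+,e^+)$ be a step on $\mathbb R^d\times\mathbb R^k$ that evaluates $f$ at most $s\ge1$ times. Assume the following for all small $h>0$.*

1. *There is a step $B_h$, using finitely many evaluations, with $B_h\circ F_h=\mathrm{id}$ for every smooth $f$.*
2. *For $f=0$, the step $F_h$ is regular at $(0,0)$ and $B_h$ is regular at $F_h(0,0)$.*
3. *At $(0,0)$ we have $\partial z^+/\partial z=I+hA+o(h)$, uniformly over fields $f(y)=Ay+c$ with $\|A\|\le1$.*

*Then $k\ge\lfloor d/s\rfloor$. Conversely, for $k=\lceil d/s\rceil$ there is such a step, and it converges with order one for bounded Lipschitz $f$.*

*Proof.* See Appendix B. ∎

**Example.** With an Euler base, (2) uses two evaluations and a full second copy. For even $d$ and two evaluations, half a copy is necessary and sufficient.

## 3. Reversible Solvers with Small Memory

We factor the base step into updates of one block of coordinates at a time, as for triangular maps. Each update uses the coupling pattern (2), and all updates share one auxiliary vector. This reuse is an approximate form of Bennett's (1973) uncomputation. The updates themselves are coupling layers of the kind used by Dinh et al. (2015) and Gomez et al. (2017).

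### 3.1 Forward solve

Let $1\le k\le d$, and split the coordinates into $m=\lceil d/k\rceil$ nonempty blocks of size at most $k$. Let $E_i:\mathbb R^k\to\mathbb R^d$ copy the leading coordinates into block $i$ and discard any surplus. Set

$$P_i=E_iE_i^\top,\qquad Q_i=P_1+\dots+P_i,\qquad Q_0=0.$$

Fix $\lambda\in(0,1)$, an integer $q\ge1$ and $h=1/N$. During step $n$, write $\Psi=\Psi_h(nh,\cdot)$. After $i$ blocks of a base step from $x$, the state would be $z=x+Q_i\Psi(x)$. We estimate $\Psi(x)$ from this state by

$$\Delta_i^0(z)=0,\qquad \Delta_i^{r+1}(z)=\Psi\big(z-Q_i\Delta_i^r(z)\big),\qquad \Delta_i=\Delta_i^q .$$

Start from $(z_0,e_0)=(y_0,0)$. One step applies the following update for $i=1,\dots,m$:

$$u=\lambda e+E_i^\top\Delta_{i-1}(z),\quad v=E_i^\top\Delta_i(z+E_iu),\quad (z^+,e^+)=(z+E_iv,\;u-v). \tag{3}$$

A step makes $2mq$ calls to $\Psi$.

### 3.2 Backward solve

The point $\hat z=z+E_iu$ also equals $z^++E_ie^+$. Hence (3) is undone by

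$$v=E_i^\top\Delta_i(z^++E_ie^+),\quad z=z^+-E_iv,\quad e=\lambda^{-1}\big(e^++v-E_i^\top\Delta_{i-1}(z)\big). \tag{4}$$

This holds for every $h$, $q$ and $\Psi$, whether or not the iteration defining $\Delta_i$ converges.

### 3.3 Convergence

**Theorem 3.1.** *Suppose that $\|\partial_y^j\Psi_h\|\le Lh$ everywhere for $j=0,1,2$. Let $x_n$ be the solution of the base solver from $y_0$. There is $C\ge1$, depending only on $L$, such that*

$$\|z_N-x_N\|+\left\|\frac{\partial z_N}{\partial y_0}-\frac{\partial x_N}{\partial y_0}\right\|\le Cm(Ch)^q$$

*whenever $Ch\le1-\lambda$ and the right-hand side is at most $1$.*

*Proof.* See Appendix C. ∎

Taking $q$ at least the order of the base solver therefore preserves that order, for both solutions and gradients.

### 3.4 Backpropagation algorithm

Start from $(\bar z,\bar e)=(\bar z,0)$ and visit the updates in reverse order. For each one, reconstruct $(z,e)$ by (4) and apply the chain rule:

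$$\begin{aligned}
\bar v&=\bar z^+E_i-\bar e^+, & \xi&=\bar vE_i^\top D\Delta_i(\hat z), & \bar u&=\bar e^++\xi E_i,\\
\bar e&=\lambda\bar u, & \bar z&=\bar z^++\xi+\bar uE_i^\top D\Delta_{i-1}(z).
\end{aligned}$$

If $f$ has parameters $\theta$, add $\bar vE_i^\top\partial_\theta\Delta_i(\hat z)+\bar uE_i^\top\partial_\theta\Delta_{i-1}(z)$ to $\bar\theta$. The result is exact, and only one update is held in memory at a time.

**Corollary 3.2.** *Let $1\le k\le d$ and $0<\varepsilon\le\varepsilon_p$. Let $S^*$ be the least worst-case number of queries over $\mathcal F_p$ among exact, $\varepsilon$-accurate methods with memory $k$. Then*

$$\frac{c_p}2\,\frac dk\,\varepsilon^{-1/p}\le S^*\le C_p\,\frac dk\,\varepsilon^{-1/p}\left(1+\frac{\log(d/k)}{\log(1/\varepsilon)}\right).$$

*In particular, $S^*=\Theta\big((d/k)\varepsilon^{-1/p}\big)$ when $\varepsilon\le k/d$, with constants depending only on $p$.*

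*Proof.* See Appendix C. ∎

### 3.5 Stability

For $y'=\alpha y$ with $\alpha<0$, a Runge–Kutta increment has the form $\Psi(y)=R(h\alpha)y$. We call (3) *linearly stable* if the matrix of a full step has spectral radius less than one.

**Theorem 3.3.** *Suppose that $-1<R(h\alpha)<0$. For every $d$, $k$ and $q$, the scheme (3) is linearly stable if and only if $1+R(h\alpha)>\lambda$.*

*Proof.* See Appendix D. ∎

Theorem 2.3 of McCallum & Foster (2024) shows that stability of (2) requires $R(-h\alpha)\big(1+R(h\alpha)-\lambda\big)>0$. So in this range, provided $R(-h\alpha)>0$, the smaller memory loses no linear stability. For an Euler base, both thresholds are $h\alpha>\lambda-1$.

## 4. Discussion

### 4.1 Limitations

The results concern real arithmetic, and we report no experiments. The backward solve divides $e$ by $\lambda$ once per block, so rounding errors in $e$ can grow like $\lambda^{-mN}$. Fewer coordinates need not mean fewer bits.

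The number $k$ measures the state retained between passes. Evaluating $f$ still needs its own workspace. The lower bound allows this workspace to be unlimited.

### 4.2 Future work

Our adversary needs a deterministic method whose forward pass uses only values of $f$. Randomized methods, which can estimate a divergence cheaply, may obey a different trade-off. A logarithmic gap also remains in Corollary 3.2 when $\varepsilon$ is much larger than $k/d$.

## Conclusion

For exact gradients, auxiliary memory and vector field calls are inversely proportional. A single extra coordinate suffices for a stable reversible solver of any order. A cost independent of the dimension requires a constant fraction of a second copy.

## A. Proof of the lower bound (Theorem 2.2)

We take $\varepsilon_p\le1/10$. Write a query as $c=(x,v,w)$, with *point* $x=(t,y)$ and vectors $v=(v_t,v_y)\in\mathbb R^{1+d}$ and $w\in\mathbb R^d$. Its answer is

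$$\mathcal A_f(c)=\big(f(x),\;Df(x)v,\;w^\top Df(x)\big),$$

which is linear in $f$. Forward queries always have $v=0$ and $w=0$.

### A.1 Choice of a run

A *coincidence* is a pair of indices, one forward query and one backward query, whose points are equal. Among regular runs with $\|f\|_p<1/2$, choose one with the fewest coincidences. Call it $(f_0,y_0,\bar z)$, and let $S$ be its number of queries.

The answer $\mathcal A_f(c)$ is jointly continuous in $c$ and $f$, with the norm $\|\cdot\|_p$ on $f$. Induction over the queries shows that all nearby runs are regular and that their queries vary continuously. Distinct points therefore stay distinct. By minimality, **every coincidence persists in all nearby runs**.

### A.2 The perturbation

Let $\gamma$ solve (1) for $f_0$ and $y_0$. Attach three vectors in $\mathbb R^d$ to each query:

$$\omega(c)=\big(y-\gamma(t),\;v_y-v_t\gamma'(t),\;w\big).$$

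Put $\kappa=\min\{d,3(k+1)\}$ and $n=\lfloor2\kappa S/d\rfloor+1$, and let $I_j=(\frac{j-1}n,\frac jn)$ for $1\le j\le n$. Let $W_j\subset\mathbb R^d$ be the span of the following vectors from the chosen run:

- the three components of $\omega(c)$, for every query with time in $I_j$;
- for every backward query with time in $I_j$, the derivatives of these components with respect to the $k$ coordinates of $e_N$, with $f_0$, $z_N$, $\sigma$ and $\bar z$ held fixed.

If $S_j$ queries have time in $I_j$, then $\dim W_j\le\kappa S_j$. The orthogonal projections $\Pi_j$ onto $W_j^\perp$ therefore satisfy

$$\sum_{j=1}^n\operatorname{rank}\Pi_j\ge nd-\kappa S\ge nd/2. \tag{5}$$

Fix a smooth $b\ge0$ with compact support in $(0,1)$ and integral $1$, and set $b_j(t)=b(nt-j+1)$. Fix a smooth, compactly supported $\chi:\mathbb R\to\mathbb R$ equal to $1$ near $0$, and set $\rho(y)=\chi(\|y\|^2)y$. Define

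$$g(t,y)=\mu\sum_{j=1}^nb_j(t)\,\rho\big(\Pi_j(y-\gamma(t))\big),\qquad \mu=c_1n^{-p}.$$

The derivatives of $\rho$ up to order $p+1$, and those of $\gamma$ of orders $1$ to $p$, are bounded in terms of $p$ alone. So $c_1=c_1(p)>0$ can be chosen to give $\|g\|_p\le1/2$. Then $f_0+g\in\mathcal F_p$.

Let $c$ be a query of the run with time in $I_j$. Since $\Pi_j(y-\gamma(t))=0$ at its point, we have $g=\mu b_j(t)\Pi_j(y-\gamma(t))$ nearby. Differentiating this formula shows that, for $c'$ near $c$,

$$\mathcal A_g(c')=H(c')\,\Pi_j\omega(c'),$$

where $H$ is a smooth matrix-valued function and $\Pi_j$ acts on each component. As $\Pi_j\omega(c)=0$, we obtain

$$\mathcal A_g(c)=0,\qquad D\mathcal A_g(c)=H(c)\,\Pi_jD\omega(c). \tag{6}$$

If the time of $c$ lies in no $I_j$, then $g$ vanishes near its point, so $\mathcal A_g(c)=0$ and $D\mathcal A_g(c)=0$.

### A.3 The numerical determinant

By (6), the run for $f_0+g$ has the same queries and answers as the run for $f_0$, so it is regular. Let $J_f$ denote $\partial z_N/\partial y_0$ at $y_0$ for the field $f$.

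**Lemma A.1.** $\det J_{f_0+g}=\det J_{f_0}$.

*Proof.* Call a query *shared* if its point is the point of some backward query. In particular, every backward query is shared. Choose a smooth, compactly supported $\psi$ that equals $1$ near the points of shared queries and $0$ near the other query points. Set

$$f_{\theta,\phi}=f_0+\theta\,\psi g+\phi\,(1-\psi)g,\qquad J(\theta,\phi)=J_{f_{\theta,\phi}}.$$

By (6), all these fields give the same queries, answers and outputs on input $(y_0,\bar z)$.

Within either pass, write the queries as $c_i=C_i(r,a_1,\dots,a_{i-1})$, where $r$ is the real input and the $a_l$ are the answers. An input tangent $\dot r$ propagates by

$$\dot c_i=\partial_rC_i\,\dot r+\sum_{l<i}\partial_{a_l}C_i\,\dot a_l,\qquad \dot a_i=\big(D\mathcal A_{f_0}(c_i)+\theta_iD\mathcal A_g(c_i)\big)\dot c_i. \tag{7}$$

Here $\theta_i=\theta$ for shared queries and $\theta_i=\phi$ otherwise. The output tangent is a fixed linear function of $\dot r$ and the $\dot a_i$. No other coefficient depends on $(\theta,\phi)$. All tangents are thus polynomials in $(\theta,\phi)$, and (7) defines them for complex parameters and complex input tangents as well.

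**Step 1: $J(\theta,\phi)$ does not depend on $\phi$.** Take small real $\theta,\phi$ and an adjoint $\bar z'$ near $\bar z$. All backward query points remain in the open set where $\psi=1$. So the backward pass has the same input and receives the same answers for $f_{\theta,\phi}$ as for $f_{\theta,0}$. Exactness gives

$$\bar z'J(\theta,\phi)=\bar z'J(\theta,0).$$

This holds for an open set of $\bar z'$, so $J(\theta,\phi)=J(\theta,0)$ near the origin. Both sides are polynomials, so they agree everywhere. From now on we set $\phi=0$.

**Step 2: coinciding points have equal tangents.** Propagate $\dot y_0$ through the forward pass to obtain $(\dot z_N,\dot e_N)$. Then propagate this tangent through the backward pass, with $\bar z$ fixed. For small real $\theta$, each coincidence persists as $y_0$ varies. Its two points therefore have the same tangent $\dot x$. This identity is polynomial in $\theta$ and linear in $\dot y_0$, so it holds for all $\theta\in\mathbb C$ and $\dot y_0\in\mathbb C^d$.

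**Step 3: $J(\theta,0)$ is invertible for every $\theta\in\mathbb C$.** Suppose that $J(\theta,0)\dot y_0=0$. The input tangent of the backward pass is then $(0,\dot e_N)$ for some $\dot e_N\in\mathbb C^k$.

First propagate this same tangent $(0,\dot e_N)$ through the backward pass with parameter $0$. By the definition of $W_j$, we have $\Pi_jD\omega(c)\dot c=0$ at each backward query with time in $I_j$. By (6), $D\mathcal A_g(c)\dot c=0$ at every backward query. These tangents therefore also solve (7) with parameter $\theta$. In particular, with parameter $\theta$,

$$\Pi_j\big(\dot y-\gamma'(t)\dot t\big)=0 \tag{8}$$

at every backward query with time in $I_j$.

By Step 2, (8) also holds at every shared forward query with time in $I_j$. A forward query has $D\omega(c)\dot c=(\dot y-\gamma'(t)\dot t,0,0)$. So (6) gives $D\mathcal A_g(c)\dot c=0$ at all shared forward queries. The other forward queries have $\theta_i=0$.

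The forward tangents thus solve (7) with parameter $0$, which gives $J(0,0)\dot y_0=0$. The true Jacobian of a field in $\mathcal F_p$ has all singular values at least $\exp(-1)>\varepsilon$. By accuracy, $J(0,0)$ is invertible, and hence $\dot y_0=0$.

**Step 4.** The polynomial $\theta\mapsto\det J(\theta,0)$ has no complex root, so it is constant. Therefore $\det J(1,1)=\det J(1,0)=\det J(0,0)$. ∎

### A.4 The true determinant

Let $G_0$ and $G_1$ be the true Jacobians $\partial y(1)/\partial y_0$ for $f_0$ and $f_0+g$. Both fields have the solution $\gamma$, and $\partial_yg(t,\gamma(t))=\mu\sum_jb_j(t)\Pi_j$. Liouville's formula and (5) give

$$\frac{\det G_1}{\det G_0}=\exp\Big(\frac\mu n\sum_j\operatorname{rank}\Pi_j\Big)\ge\exp(\mu d/2).$$

For either field, let $G$ be the true Jacobian and $J$ the numerical one. Since $\|G^{-1}\|<3$, the singular values of $G^{-1}J$ lie in $[1-3\varepsilon,1+3\varepsilon]$. Lemma A.1 now gives

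$$\frac{c_1n^{-p}}2=\frac\mu2\le\log\frac{1+3\varepsilon}{1-3\varepsilon}\le7\varepsilon.$$

Thus $n\ge\big(c_1/(14\varepsilon)\big)^{1/p}$, which is at least $2$ if $\varepsilon_p$ is small enough. Then $2\kappa S/d\ge n-1\ge n/2$, and so

$$S\ge\frac{dn}{4\kappa}\ge\frac1{12}\max\left\{1,\frac d{k+1}\right\}\Big(\frac{c_1}{14\varepsilon}\Big)^{1/p}.\qquad∎$$

## B. Proof of the bound per step (Theorem 2.3)

**Necessity.** Suppose that $s(k+1)\le d$, and fix a small $h$. Run $F_h$ from $(0,0)$ with $f=0$, adding unused evaluations if there are fewer than $s$. Let $y_1,\dots,y_s$ be the evaluation points and $V_1,\dots,V_s$ their derivatives with respect to $(z,e)$. Let $M(0)$ be the Jacobian of $F_h$, which is invertible by assumptions 1 and 2.

Put $K=M(0)^{-1}(\{0\}\times\mathbb R^k)$. The vectors $y_i-y_1$ and the spaces $V_iK$ together span at most $s-1+sk<d$ dimensions. Let $\Pi$ be a rank-one orthogonal projection that annihilates them, and set $g(y)=\Pi(y-y_1)$.

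For $f=\theta g$, the evaluation points and answers are unchanged. As in (7), the Jacobian $M(\theta)$ of $F_h$ is polynomial in $\theta$. Since $\Pi V_iK=0$, induction over the evaluations gives $M(\theta)=M(0)$ on $K$.

Now multiply $g$ by a smooth cutoff that equals $1$ near the $y_i$ and $0$ near any other points evaluated by $B_h$ in the run with $f=0$. This does not change $M(\theta)$. Both steps now receive the same answers for every $\theta$, so the Jacobian of $B_h$ is a polynomial inverse of $M(\theta)$. It follows that $\det M(\theta)$ is constant.

The matrix $M(\theta)^{-1}$ is constant on $\{0\}\times\mathbb R^k$, so its lower right $k\times k$ block is constant. Jacobi's identity for complementary minors,

$$\det\frac{\partial z^+}{\partial z}=\det M(\theta)\cdot\det\big(M(\theta)^{-1}\big)_{22},$$

shows that the left-hand side is independent of $\theta$. By assumption 3, it equals $1+o(h)$ at $\theta=0$ and $1+h+o(h)$ at $\theta=1$. This is a contradiction for small $h$. Hence $s(k+1)>d$, that is, $k\ge\lfloor d/s\rfloor$.

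**Sufficiency.** For $k=\lceil d/s\rceil$, Section 3.1 gives $m\le s$ blocks. Fix $\lambda\in(0,1)$, and for $i=1,\dots,m$ apply

$$v=hE_i^\top f(z-E_ie),\qquad z^+=z+E_iv,\qquad e^+=\lambda(e+v).$$

The evaluation point equals $z^+-\lambda^{-1}E_ie^+$. So one evaluation recovers $v$, and with it $(z,e)$. For $f(y)=Ay+c$, the full step has $\partial z^+/\partial z=I+hA+O(h^2)$, independently of $c$.

Finally, let $f$ be bounded and Lipschitz, and start from $e=0$. By induction, $\|e\|\le h\lambda\sup\|f\|/(1-\lambda)$ throughout. Every evaluation in step $n$ is thus within $O(h)$ of $z_n$. This gives $z_{n+1}=z_n+hf(z_n)+O(h^2)$, and first-order convergence follows from the discrete Grönwall inequality. ∎

## C. Proof of convergence (Theorem 3.1 and Corollary 3.2)

The next lemma uses only that the $E_iE_i^\top$ are orthogonal projections summing to the identity.

**Lemma C.1.** *Suppose that in every step $\Psi$ is bounded by $\eta$ and is $\eta$-Lipschitz, where $0<\eta\le(1-\lambda)/4$. Then*

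$$\|z_n-x_n\|\le9m\eta^q\exp(n\eta).$$

*Moreover, every argument of $\Psi$ in step $n$ lies within $4\eta+11m\eta^q\exp(n\eta)$ of $x_n$.*

*Proof.* Put $\tau=\eta^{q+1}$. By the contraction principle, $X_i=(\mathrm{id}+Q_i\Psi)^{-1}$ exists and is $\frac43$-Lipschitz. The iteration defining $\Delta_i(z)$ contracts by the factor $\eta$ and has fixed point $\Psi(X_i(z))$. Hence

$$\|\Delta_i(z)-\Psi(X_i(z))\|\le\tau,\qquad \operatorname{Lip}\Delta_i\le\frac\eta{1-\eta}\le2\eta.$$

Consider update $i$. Set $x=X_{i-1}(z)$ and $z^*=z+P_i\Psi(x)$, so that $X_i(z^*)=x$. Let $r=u-E_i^\top\Psi(x)$. Then $z+E_iu=z^*+E_ir$, and

$$\|r\|\le\lambda\|e\|+\tau,\qquad \|v-E_i^\top\Psi(x)\|\le2\eta\|r\|+\tau.$$

Therefore

$$\|e^+\|\le(1+2\eta)\|r\|+\tau\le\tfrac{1+\lambda}2\|e\|+3\tau.$$

Since $e_0=0$, we have $\|e\|\le6\tau/(1-\lambda)\le3\tau/(2\eta)$ throughout. It follows that

$$\|z^+-z^*\|\le2\eta\|r\|+\tau\le5\tau,\qquad \|X_i(z^+)-X_{i-1}(z)\|\le7\tau.$$

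We sum over the blocks, using $X_0=\mathrm{id}$ and $Q_m=I$. This gives $z_{n+1}=x'+\Psi(x')$ for some $x'$ with $\|x'-z_n\|\le7m\tau$. Hence

$$\|z_{n+1}-x_{n+1}\|\le(1+\eta)\big(\|z_n-x_n\|+7m\tau\big),$$

and summing the geometric series proves the first claim.

For the second claim, note that $\|r\|\le2\eta$. So $z$ and $z+E_iu$ are both within $3\eta$ of $x$. Each argument of $\Psi$ is within $\eta$ of one of these two points. Finally, $\|x-z_n\|\le7m\tau\le2m\eta^q$. ∎

**Proof of Theorem 3.1.** Let $\pi$ be the nearest-point projection onto the ball of radius $R_0=\exp(L)+1$ about the origin. On $\mathbb R^{2d}$, define

$$\widetilde\Psi(x,\xi)=\big(\Psi(x),\,D\Psi(x)\pi(\xi)\big).$$

This map is bounded by $\eta=L'h$ and is $\eta$-Lipschitz, where $L'=L(2+R_0)$. Take $C=\max\{16L',22\exp(L')\}$. The hypotheses of the theorem give $\eta\le(1-\lambda)/16$ and $11m\eta^q\exp(L')\le1/2$.

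Apply Lemma C.1 to $\widetilde\Psi$, with the maps $E_i\oplus E_i$ and an initial value $(y_0,\xi_0)$ satisfying $\|\xi_0\|\le1$. The base solution has $\|\xi_n\|\le\exp(L)$. By the second claim of the lemma, every argument of $\widetilde\Psi$ has $\|\xi\|<R_0$, so $\pi$ always acts as the identity.

By the chain rule, the second components of the two solutions are then $(\partial z_n/\partial y_0)\xi_0$ and $(\partial x_n/\partial y_0)\xi_0$. The first claim of the lemma bounds each of the two errors in the theorem by $9m(L'h)^q\exp(L')$. Their sum is at most $Cm(Ch)^q$. ∎

**Proof of Corollary 3.2.** The lower bound follows from Theorem 2.2, since $k+1\le2k$.

For the upper bound, take $\lambda=1/2$ and fix an explicit Runge–Kutta method of order $p$, with $s$ stages. On $\mathcal F_p$ it satisfies the hypothesis of Theorem 3.1, with $L$ depending only on the method.

We use the classical error bound (Hairer et al., 1993, Section II.3). If the right-hand side of an ODE has bounded derivatives up to order $p$ near the solution, then the global error on $[0,1]$ is $O(h^p)$. The constant depends only on the method and on the bounds for these derivatives as multilinear maps.

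This bound applies to the variational system $(y,\xi)'=(f,\partial_yf\,\xi)$. Runge–Kutta methods commute with differentiation in the initial value. So $x_N$ and $\partial x_N/\partial y_0$ both have error at most $C'h^p$ for small $h$, uniformly in $d$.

Choose

$$N=\lceil A\varepsilon^{-1/p}\rceil,\qquad q=p+\left\lceil\frac{p\log m}{\log(1/\varepsilon)}\right\rceil.$$

Then $m\varepsilon^{q/p}\le\varepsilon$. For $A\ge2C$ we obtain $Ch\le1/2$ and $Cm(Ch)^q\le C^2\varepsilon/A$. A large enough $A=A(p)$ therefore makes the total error at most $\varepsilon$.

The forward pass uses $2mqsN$ evaluations. The backward pass of Section 3.4 uses the same number of evaluations and the same number of vector-Jacobian products. Since $m\le2d/k$, the total $6mqsN$ satisfies the stated bound. ∎

## D. Proof of stability (Theorem 3.3)

Put $a=-R(h\alpha)\in(0,1)$ and $\beta=a+a^2+\dots+a^q$. On block $i$, the map $\Delta_{i-1}$ multiplies by $-a$ and the map $\Delta_i$ multiplies by $-\beta$.

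Use the variables $(z,-e)$. Update $i$ acts on each coordinate of block $i$, paired with the corresponding auxiliary coordinate, by the matrix

$$T=\begin{pmatrix}1-a+a^{q+1}&\lambda\beta\\ a^{q+1}&\lambda(1+\beta)\end{pmatrix}.$$

Any surplus auxiliary coordinates are multiplied by $\lambda$.

All entries of $T$ are positive. Its eigenvalues are therefore real, and the smaller one is less than $T_{11}<1$. Using $\beta(1-a)=a-a^{q+1}$, we find

$$\det(I-T)=\beta(1-a-\lambda).$$

So the Perron eigenvalue $\varrho$ of $T$ is less than $1$ exactly when $1-a>\lambda$. Let $(\ell_1,\ell_2)$ be a positive left eigenvector for $\varrho$, and define the norm

$$V(z,e)=\ell_1\|z\|_1+\ell_2\|e\|_1.$$

Suppose that $\varrho<1$. Update $i$ strictly decreases $V$ unless block $i$ and $e$ both vanish, in which case it does nothing. A full step thus strictly decreases $V$ at every nonzero state. By compactness of the unit sphere, its operator norm is less than $1$.

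Suppose that $\varrho\ge1$. Start with $e=0$ and with $z$ equal to the first basis vector of block $1$. Only the first coordinates of the blocks and of $e$ can become nonzero, and $(z,-e)$ stays nonnegative. Hence $V$ never decreases, and the solution does not tend to zero. ∎
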